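# Reinforcement Learning from Automata Specifications: Tight PAC Guarantees with Expected Conditional Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability specifications admit no Probably Approximately Correct (PAC) learning algorithm in an unknown environment. Svoboda, Bansal, and Chatterjee (2024) recovered learnability by imposing a budget $\ell$ on the *expected conditional distance (ECD)* of a policy. With $n$ states, $m$ actions, and error $\varepsilon$, their algorithm makes $\tilde O(n^6m\ell^3/\varepsilon^6)$ simulator calls. We settle the sample complexity of this problem, up to logarithmic factors, for the larger class of specifications that ask a deterministic automaton to reach an accepting state. For automata with $|Q|$ states it is

$$\tilde\Theta\left(\frac{nm\ell}{\varepsilon^2}\cdot\min\Big\{n,\ \log|Q|,\ \frac{\ell}{\varepsilon}\Big\}\right).$$

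We give (a) a lower bound that holds even when the specification is known in advance, and (b) a matching algorithm that explores without seeing the specification and then meets every budget $\ell'\le\ell$ with no violation. In particular, $\tilde O(n^2m\ell/\varepsilon^2)$ calls suffice for all such specifications at once.

## 1. Introduction

In reinforcement learning (RL) from logical specifications, the task is a set of acceptable runs, and the learner seeks a policy that produces such a run with high probability. The simplest task is to reach a target. Tasks with ordered subgoals or forbidden regions, such as LTLf goals (De Giacomo & Vardi, 2013), are compiled to deterministic automata, and the goal becomes reaching an accepting state. These automata can be doubly exponential in the formula.

Even plain reachability is not PAC-learnable (Yang et al., 2021; Alur et al., 2022). Svoboda et al. (2024) avoid this obstacle by letting the user bound the ECD, which is the expected time to success with unsuccessful runs counted as zero. Their Theorem 5.4 learns an $\varepsilon$-optimal policy among those of ECD at most $\ell$, using $\tilde O(n^6m\ell^3/\varepsilon^6)$ calls. Their lower bound is $\Omega(\ell)$. To handle an automaton, the theorem must be applied to the product with the environment, and each new specification needs new samples.

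We show that the price of a specification is the single factor

$$\kappa=\min\{n,\ \log_2|Q|,\ \ell/\varepsilon\}.$$

The table omits logarithmic factors in $n,m,\ell,1/\varepsilon$ and the confidence. No dependence on $|Q|$ is hidden anywhere in this paper.

| Task | Svoboda et al. (2024) | This paper |
|---|---|---|
| One target set | $n^6m\ell^3/\varepsilon^6$ | $nm\ell/\varepsilon^2$, tight |
| One automaton | $(n\lvert Q\rvert)^6m\ell^3/\varepsilon^6$, via the product | $\kappa\, nm\ell/\varepsilon^2$, tight |
| All automata, from one exploration | not covered | $n^2m\ell/\varepsilon^2$, tight if $\ell/\varepsilon\ge n$ |

We make two contributions. The first is a lower bound showing that the factor $\kappa$ is necessary. The second is an algorithm that attains it for every $\varepsilon$, with no lower-order term and no assumption on the environment. Its policies respect the ECD budget exactly.

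**Outline.** Section 2 fixes notation, and Section 3 extends ECD to automata. Section 4 proves the lower bound. Section 5 gives the algorithm and the main result, Theorem 5.5. The appendices contain the remaining proofs.

### 1.1. Related Work

Other PAC results for temporal specifications rely on information about the environment: its graph (Fu & Topcu, 2014), its least positive probability (Ashok et al., 2019), or its mixing time (Perez et al., 2024). Asadi et al. (2026) extend ECD to turn-based games and obtain polynomial bounds. Palasamudram et al. (2026) study asymptotic optimality for reachability.

One can truncate runs at horizon $H\approx\ell/\varepsilon$ and apply episodic methods. The horizon-free bound of Zhang et al. (2021) then gives $\tilde O(nm\ell/\varepsilon^3+n^2m\ell/\varepsilon^2)$ calls for one target set, without enforcing the budget. Liu et al. (2026) enforce general constraints exactly, with a number of episodes polynomial in $H$.

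The closest work on automata concerns reward machines (Bourel et al., 2023; Lin & Zhang, 2024). The regret bound of Lin and Zhang already depends on $|Q|$ only through logarithms, but it has an additive term $\tilde O(H^2n^2m^{3/2})$. For arbitrary history-dependent rewards in $[0,1]$, their leading term is $\tilde O(n^5m^3H^2/\varepsilon^2)$ episodes. For Markovian rewards in episodic MDPs, a logarithmic cost in the number of tasks is known (Zhang et al., 2020; Li et al., 2023; Chen & Zhang, 2026). So is a factor $n$ for all tasks (Jin et al., 2020). Like the lower bound of Jin et al., ours forces the learner to estimate whole successor distributions.

Our proofs are self-contained apart from textbook facts. Borrowed ideas are credited where they are used.

## 2. Preliminaries

### 2.1. Automata Specifications in Markov Decision Processes

**MDPs.** An MDP is $\mathcal M=(S,A,s_0,P)$, with $n=|S|$ and $m=|A|\ge2$. There are $M=nm$ *pairs* $z=(s,a)$, and $P_z$ is the successor distribution of $z$. For a distribution $\mu$ on $S$ and $f\in[0,1]^S$, we write $\mu f$ for the mean and $\mathrm{Var}_\mu f$ for the variance.

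**Policies.** A policy may use the history and private randomness. The pair it plays at time $t$ is $z_t=(s_t,a_t)$. As in Section 5.2 of Svoboda et al. (2024), a policy may *give up* at any time, which ends the run. Sums along a run range over the steps actually taken. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

**Specifications.** A *specification* is a deterministic automaton $\varphi=(Q,q_0,\mathsf{next},F)$ with $|Q|\ge2$ and $q_0\notin F$. It follows the run by $q_{t+1}=\mathsf{next}(q_t,a_t,s_{t+1})$. Let $\tau$ be the first time with $q_\tau\in F$, and let $\tau=\infty$ if there is none. The value of a policy is $J(\pi)=\Pr^\pi[\tau<\infty]$.

Reaching a target set $T\not\ni s_0$ needs two automaton states. We allow infinite $Q$, so every property whose satisfaction is witnessed by a finite prefix is included. Let $Q_t$ be the set of automaton states reached by words of length $t$. Then $|Q_t|\le\min\{|Q|,M^t\}$. A *Markov* policy chooses $a_t\in A$ as a function $\pi_t(s_t,q_t)$.

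### 2.2. Reinforcement Learning

**Simulator.** The learner knows $S$, $A$, and $s_0$. A *call* either resets the simulator to $s_0$ or plays one action from the current state. The sample complexity is the number of calls.

**Estimation.** For an estimate $\hat\mu$ of $\mu$, put

$$\mathrm{err}(\hat\mu,f)=|\hat\mu f-\mu f|+|\mathrm{Var}_{\hat\mu}f-\mathrm{Var}_\mu f|.$$

**Lemma 2.1.** *Let $\hat\mu$ be the empirical distribution of $N$ independent samples from $\mu$. Fix a finite set $\mathcal G\subseteq[0,1]^S$ and $\iota\ge1$. With probability at least $1-4|\mathcal G|e^{-\iota}$, every $f\in[0,1]^S$ within sup-distance $1/N$ of $\mathcal G$ satisfies*

$$\mathrm{err}(\hat\mu,f)\le\Delta\,\mathrm{Var}_\mu f+\frac{13\iota}{N\Delta}\qquad\text{for all }\Delta\in(0,1].$$

Appendix A derives this from Bernstein's inequality.

## 3. Expected Conditional Distance

**Definition 3.1 (ECD).** The ECD of a policy for $\varphi$ is $\mathsf{ECD}(\pi)=\mathbb E^\pi[\tau;\tau<\infty]$. The set $\Pi^\varepsilon_{\mathsf{opt}}(\mathcal M,\varphi,\ell)$ consists of the policies $\pi$ with

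$$\mathsf{ECD}(\pi)\le\ell\qquad\text{and}\qquad J(\pi)\ge\sup\{J(\pi'):\mathsf{ECD}(\pi')\le\ell\}-\varepsilon.$$

For reachability these are the definitions of Svoboda et al. (2024).

**Definition 3.2 (PAC-MDP with ECD).** An algorithm has sample complexity $N$ at confidence $1-p$ if, on every MDP with $n$ states and $m$ actions, it makes at most $N$ calls and returns a member of $\Pi^\varepsilon_{\mathsf{opt}}(\mathcal M,\varphi,\ell)$ with probability at least $1-p$.

*Remark 3.3 (Counting mistakes).* Svoboda et al. let the learner announce a policy after each call and count the bad announcements. Our upper bound transfers by repeating the final policy forever. Our lower bound transfers for $p\le1/6$, up to a factor $10$: if there are at most $N$ bad announcements with probability $5/6$, then a uniformly chosen one among the first $10N$ is good with probability at least $3/4$.

## 4. Lower Bound for PAC-MDP with ECD

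**Key ideas.** A slow and unreliable initial state makes each informative sample cost about $\ell/\varepsilon^2$ calls, while keeping every ECD below $\ell$. Behind this state we hide $d$ bits in each of $\Omega(nm)$ pairs. An automaton with $O(m2^d)$ states can ask the policy to declare the bits of a random pair and then check one of them.

**Theorem 4.1 (Lower bound).** *Let $n\ge16$, $m\ge4$, $\ell\ge1$, and $0<\varepsilon\le1/16$. Let $N$ be the sample complexity, at confidence $3/4$, of an algorithm that knows the specification.*

*(a) For reachability of a single state, $N\ge2^{-13}\,nm\ell/\varepsilon^2$.*

*(b) For each integer $1\le d\le\min\{n/4,\ \ell/(16\varepsilon)-\log_2m-2\}$, some specification with at most $3m2^d$ states forces $N\ge2^{-13}\,d\,nm\ell/\varepsilon^2$.*

*Both bounds hold on MDPs in which every policy has ECD at most $\ell$.*

*Proof.* Let $w=8\varepsilon$ and $h=\ell/(16\varepsilon)\ge1$. Under every action, $s_0$ loops with probability $1-1/h$, moves to an absorbing dead state with probability $(1-w)/h$, and *enters* the rest of the MDP with probability $w/h$. The expected number of entries during learning is at most

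$$E=Nw/h=128N\varepsilon^2/\ell.$$

In both constructions, acceptance can occur only within $h$ steps after entry. Hence every ECD is at most $w(h+h)=\ell$. The optimal value will be $w$, so under any prior on these MDPs the returned policy $\hat\pi$ satisfies

$$\frac{\mathbb E J(\hat\pi)}{w}\ge\frac34\cdot\frac78=\frac12+\frac5{32}.\tag{1}$$

*(a)* Entry leads to a uniformly random one of $k=n-3$ *contexts*. In context $i$, a hidden action $\theta_i$ leads to the absorbing target, and all other actions lead to the dead state. Draw the $\theta_i$ independently and uniformly. Let $N_i$ count the actions tried at $i$ during learning, so $\sum_i\mathbb EN_i\le E$. Let $\hat a_i$ be the choice of $\hat\pi$ in an independent run whose transitions from $s_0$ are conditioned to lead to $i$. Giving up counts as a wrong choice.

Fix all randomness except $\theta_i$, and consider the execution in which no action at $i$ succeeds. Collect the first $\lfloor m/2\rfloor-1$ actions that it tries at $i$, together with its $\hat a_i$. This set has at most $m/2$ elements. If $\theta_i$ is outside it and $N_i<\lfloor m/2\rfloor$, the true execution coincides with this one, and $\hat a_i\ne\theta_i$. Markov's inequality gives

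$$\Pr[\hat a_i=\theta_i]\le\tfrac12+3\,\mathbb EN_i/m.$$

Averaging over $i$ and using (1), we get $3E/(km)\ge5/32$. Since $k\ge n/2$, this proves (a).

*(b)* Let $r=\lfloor\log_2(m-2)\rfloor$. Designate two *bit actions* and $2^r\ge m/4$ further *query actions*. Besides $s_0$ and the dead state, there are two coin states, $2d$ outcomes $(j,x)\in\{1,\dots,d\}\times\{0,1\}$, and $k=n-4-2d\ge n/4$ contexts. The transitions are:

- Entry leads to a fixed coin state.
- In a coin state, a bit action leads to a uniform coin state, and any other action leads to a uniform context.
- In context $i$, bit actions loop. A query action $a$ leads to $(j,\theta_{i,a,j})$ with $j$ uniform.
- All remaining transitions lead to the dead state.

The hidden bits $\theta_{i,a,j}$ are independent and uniform.

The automaton waits for entry and then enforces the following protocol, rejecting on any deviation. The policy plays $r$ bit actions, and the resulting coins name a query action $a$. It plays one non-bit action to reach a context. It plays $d$ bit actions, which spell some $y\in\{0,1\}^d$. Finally it plays $a$, and the automaton accepts if the outcome $(j,x)$ has $x=y_j$.

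The protocol takes $r+d+2\le h$ steps. The automaton stores only the coins and the declared bits, so its size is

$$3+(2^{r+1}-1)+2^r(2^{d+1}-1)\le3m2^d.$$

A policy that knows $\theta$ has value $w$.

In a run of $\hat\pi$, the triple $(i,a,j)$ can be drawn in advance, uniformly and independently of the learning phase. Each entry during learning reveals at most one hidden bit, and unrevealed bits remain uniform given the transcript. The run itself reveals nothing before $y$ is declared. Hence

$$\frac{\mathbb EJ(\hat\pi)}{w}\le\frac12+\frac{E}{2k2^rd}.$$

With (1) this gives $E\ge\frac5{256}nmd$, which proves (b). □

## 5. Algorithm for PAC-MDP with ECD

Section 5.1 collects samples without reference to a specification. Section 5.2 turns them into a policy for any payoff that depends on the acceptance time. Section 5.3 mixes such policies to meet the ECD budget.

### 5.1. Learning a cover of the MDP

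A pair of *weight* $b(z)<1$ will have $1/b(z)$ samples in each of several data sets. We call $b$ a *$B$-cover* if, for every policy $\pi$ and every integer $h\ge1$,

$$\mathbb E^\pi\min\Big\{1,\sum_{t<h}b(z_t)\Big\}\le\frac{36h}{B}.\tag{2}$$

**Algorithm overview.** Algorithm 1 steers toward pairs of large weight, following the inverse-count bonuses of Ménard et al. (2021). Its value function depends on the samples, and a union bound over all value functions would lose a factor $n$. We instead test the value function on held-out samples, as in adaptive data analysis (Dwork et al., 2015). A pair that fails the test starts over.

Each policy is executed twice. A *probe* episode drives the weights, and a *shadow* episode supplies the samples. This keeps the held-out samples from influencing the weights through the runs that produced them.

**Algorithm details.** The inputs are an integer $B\ge2$ and $\delta\in(0,1/2)$. For a sufficiently large absolute constant $C_0$, set

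$$D=\lceil\log_2B\rceil+11,\qquad\iota_0=\lceil C_0D\ln(M/\delta)\rceil,\qquad\nu=5200\,\iota_0,\qquad R=10^5MD\nu.$$

Each pair has a *level* $j(z)\in\{0,\dots,D\}$, the weight $b(z)=2^{-j(z)}$, a *credit*, and a first-in-first-out queue of observed successors. A pair of level $j\ge1$ also holds three batches of $\nu2^j$ samples, called *training*, *holdout*, and *reserve*. The first two have empirical distributions $P_z^{\rm tr}$ and $P_z^{\rm ho}$.

With $\gamma=1-1/B$, let $V\in[0,1]^S$ be the unique solution of

$$V(s)=\gamma\max\Big\{V(s_0),\ \max_{z=(s,a)}\big[b(z)+(1-b(z))P^{\rm tr}_zV\big]\Big\}.\tag{3}$$

At level $0$ the bracket equals $1$. This is a discounted Bellman equation, solvable by linear programming. Let $\pi_V$ choose a maximizer in each state, where the first option means a reset. A pair of positive level *passes its test* if

$$|P_z^{\rm tr}V-P_z^{\rm ho}V|\le\tfrac18\big(\mathrm{Var}_{P_z^{\rm ho}}V+b(z)\big).$$

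**Algorithm 1** Explore$(B,\delta)$

Start with zero levels, zero credits, and empty queues. Repeat:

1. Solve (3). Test the pairs of positive level in a fixed order, stopping at the first failure.
2. If a pair failed, *demote* it: set its level and credit to $0$ and discard its batches.
3. Otherwise, if some pair has credit at least $21\nu$, *promote* the first such pair: raise its level by one, set its credit to $0$, and replace its batches by three new ones removed from its queue.
4. Otherwise, if $V(s_0)\le1/8$, stop.
5. Otherwise, play a *round* of two episodes of $\pi_V$. Each is a reset followed by $5B$ calls.
   - Probe: each $z$ of level below $D$ gains credit $\min\{1,\ b(z)\cdot\#\text{visits to }z\}$.
   - Shadow: each observed successor is appended to the queue of its pair.

The algorithm *aborts* after $M$ demotions, after $R$ rounds, or when a queue is too short for a promotion.

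On stopping or aborting, it returns $b$ and kernels $\hat P^{(0)},\dots,\hat P^{(D-1)}$. If $b(z)<1$, the $\hat P_z^{(i)}$ are the empirical distributions of $D$ disjoint blocks of $1/b(z)$ reserve samples. If $b(z)=1$, they are fixed arbitrarily.

**Theoretical guarantees.**

**Lemma 5.1 (Cover).** *Algorithm 1 makes $O(MB\log^2B\,\log(M/\delta))$ calls. With probability at least $1-\delta$, its output equals that of a coupled ideal process with the following properties.*

*(i) Given $b$, the $\hat P_z^{(i)}$ with $b(z)<1$ are mutually independent, and each is the empirical distribution of $1/b(z)$ independent samples from $P_z$.*

*(ii) With probability at least $1-3\delta$, $b$ is a $B$-cover.*

The proof is in Appendix B.

### 5.2. Approximation algorithm for timed payoffs

Backward induction with fresh samples at each time step would lose a factor of the horizon. Reusing samples is harmless for estimating optimal *values*, because that needs concentration only for functions fixed by the true MDP. We reduce finding a *policy* to logarithmically many rounds of value estimation.

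**Parameters.** Let $\ell\ge1$, $\varepsilon\in(0,1]$, and $\iota\ge1$. Put $\xi=\varepsilon/45$, and let $H=2^L$ be the largest power of two not exceeding $\ell/(8\xi)$. Set

$$K=2L+2,\qquad\eta_t=\xi\Big(1+\frac t\ell\Big),\qquad\Delta_t=\frac{\eta_t}K,\qquad c_t(z)=\frac{13\,\iota\,b(z)}{\Delta_t},\qquad B=\Big\lceil\frac{500\,\iota K^3\ell}{\xi^2}\Big\rceil.$$

Then $\eta_t\le1/4$ for $t\le H$, and $L+2\le D$.

**Operators.** Fix a payoff $u:\{0,\dots,H\}\to[0,1]$. A *function at time $t$* is a map $S\times Q_t\to[0,1]$. For a function $g$ at time $t+1$, write $g_{q,a}(s')=g(s',\mathsf{next}(q,a,s'))$. For an integer $k$ with $|k|\le K$, define

$$\Phi_{k,t,z}(\mu,f)=\mathrm{clip}_{[0,1]}\Big(\mu f-k\big(\Delta_t\mathrm{Var}_\mu f+c_t(z)\big)\Big),$$

$$(\mathcal T_{k,t}\,g)(s,q)=\begin{cases}u(t)&\text{if }q\in F,\\ \max_{a}\Phi_{k,t,(s,a)}(P_{s,a},g_{q,a})&\text{otherwise.}\end{cases}$$

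For $I=[t_1,t_2)$, let $\mathcal T_{k,I}=\mathcal T_{k,t_1}\cdots\mathcal T_{k,t_2-1}$. A superscript $\pi$ replaces the maximum by the action of a Markov policy $\pi$. The operator $\hat{\mathcal T}$ uses an empirical kernel in place of $P$.

Let $g_h(s,q)=u(h)\mathbf 1[q\in F]$. Then

$$(\mathcal T^\pi_{0,[0,h)}g_h)(s_0,q_0)=\mathbb E^\pi[u(\tau);\tau\le h].$$

All these operators are nonincreasing in $k$. They are also monotone in $g$, since before clipping the derivative of $\Phi$ in $f(s)$ is $\mu(s)\big(1-2k\Delta_t(f(s)-\mu f)\big)\ge0$. Monotone variance-aware backups appear in Zhang et al. (2021).

Call $\hat P$ *accurate* for a function $g$ at time $t+1$ if, for all $z=(s,a)$ and $q\in Q_t$,

$$\mathrm{err}(\hat P_z,g_{q,a})\le\Delta_t\mathrm{Var}_{P_z}g_{q,a}+c_t(z).$$

This holds automatically at pairs with $b(z)=1$. For $|k|<K$ we have $|k|\Delta_t\le1$, so accuracy implies

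$$\Phi_{k+1,t,z}(P_z,g_{q,a})\le\Phi_{k,t,z}(\hat P_z,g_{q,a})\le\Phi_{k-1,t,z}(P_z,g_{q,a}).\tag{4}$$

**Lemma 5.2 (Value estimation).** *Let $I=[t_1,t_2)$, $|k|<K$, and let $g$ be a function at time $t_2$. Suppose $\hat P$ is accurate for the $2|I|$ functions $\mathcal T_{k\pm1,[t+1,t_2)}\,g$, $t\in I$. Then*

$$\mathcal T_{k+1,I}\,g\le\hat{\mathcal T}_{k,I}\,g\le\mathcal T_{k-1,I}\,g.$$

*The same holds with a superscript $\pi$ throughout.*

*Proof.* We use backward induction on $t$. Monotonicity and then (4) give

$$\hat{\mathcal T}_{k,t}\hat{\mathcal T}_{k,[t+1,t_2)}g\le\hat{\mathcal T}_{k,t}\mathcal T_{k-1,[t+1,t_2)}g\le\mathcal T_{k-1,[t,t_2)}g.$$

The lower bound is symmetric. □

We call these $2|I|$ functions the *witnesses* of the computation $\hat{\mathcal T}_{k,I}\,g$. Given $g$ (and $\pi$), they do not depend on $\hat P$.

**Algorithm description.** Algorithm 2 estimates the value at the midpoint of an interval and uses it as the terminal payoff of the first half. The recursion has the shape of Hirschberg's (1975), and sharing one sample per depth recalls Nisan's (1992) generator. Chen et al. (2026) use a different dyadic scheme, on differences of value iterates with a generative model.

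**Algorithm 2** Plan$(i,I,g)$, where $|I|=2^i$

1. If $i=0$ and $I=\{t\}$, let $\pi_t(s,q)$ maximize $\Phi_{1,t,(s,a)}(\hat P^{(0)}_{s,a},g_{q,a})$ over $a$, and return. The witness of this call is $g$.
2. Split $I$ into its first half $I_1$ and second half $I_2$.
3. Compute $g'=\hat{\mathcal T}_{2i+1,I_2}\,g$ with the kernel $\hat P^{(i)}$.
4. Run Plan$(i-1,I_1,g')$ and Plan$(i-1,I_2,g)$.

**Lemma 5.3 (Key lemma for planning).** *Let $i\le L$. If each kernel is accurate for all its witnesses, the policy computed by* Plan$(i,I,g)$ *satisfies $\mathcal T^\pi_{0,I}\,g\ge\mathcal T_{2i+2,I}\,g$.*

*Proof.* For $i=0$, apply (4) with $k=1$. For $i\ge1$, Lemma 5.2 gives $\mathcal T_{2i+2,I_2}g\le g'\le\mathcal T_{2i,I_2}g$. The induction hypothesis on $I_2$ then gives $\mathcal T^\pi_{0,I_2}g\ge g'$. By monotonicity and the induction hypothesis on $I_1$,

$$\mathcal T^\pi_{0,I}\,g\ \ge\ \mathcal T^\pi_{0,I_1}g'\ \ge\ \mathcal T_{2i,I_1}g'\ \ge\ \mathcal T_{2i+2,I_1}\mathcal T_{2i+2,I_2}\,g.\qquad\square$$

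It remains to bound the effect of the penalties. The variance penalty grows linearly in time, so its total cost is governed by the ECD. The sampling penalty decays like $1/t$, so its total cost is logarithmic in the horizon.

**Lemma 5.4 (Cost of the penalties).** *Let $b$ be a $B$-cover and $0\le h\le H$. For a policy $\pi$, put $W=\mathbb E^\pi[u(\tau);\tau\le h]$ and $C=\mathbb E^\pi[\tau;\tau\le h]$. Then*

$$(\mathcal T_{K,[0,h)}\,g_h)(s_0,q_0)\ge W-3\xi-\xi C/\ell.$$

*If $\pi$ is Markov, the same bound holds for $\mathcal T^\pi_{K,[0,h)}$, and*

$$(\mathcal T^\pi_{-K,[0,h)}\,g_h)(s_0,q_0)\le W+6\xi+2\xi C/\ell.$$

The proof is in Appendix C.

### 5.3. Final Algorithm

For a nonempty family $\mathcal F$ of specifications, chosen independently of the samples, define

$$\kappa(\mathcal F)=\min\Big\{n,\ \log_2|\mathcal F|+\sup_{\varphi\in\mathcal F}\min\{\log_2|Q_\varphi|,\ \ell/\varepsilon\}\Big\}.$$

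For one specification this is the $\kappa$ of the introduction. For the family of all specifications it is $n$.

**Algorithm description.** Let $\Lambda=\ln\frac{2M\ell}{\varepsilon p}$ and $\iota=C_1\kappa(\mathcal F)\Lambda$, for a sufficiently large absolute constant $C_1$. Run Explore$(B,p/5)$, with $B$ as in Section 5.2.

Given $\varphi$ and a budget $\ell'\le\ell$, we use the Lagrangian method for constrained MDPs (Altman, 1999). For each $\lambda\in\{1/H,2/H,\dots,(H+1)/H\}$, put $h=\lfloor1/\lambda\rfloor$ and do the following.

1. Run Plan$(L,[0,H),g_H)$ with $u(t)=\max\{0,1-\lambda t\}$, obtaining $\pi$. Let $\pi_\lambda$ follow $\pi$ and give up at time $h$.
2. Compute $\underline J_\lambda=(\hat{\mathcal T}^{\pi}_{1,[0,h)}g_h)(s_0,q_0)$, with $u\equiv1$ and the kernel $\hat P^{(L+1)}$.
3. Compute $\overline C_\lambda=\lambda^{-1}(\hat{\mathcal T}^{\pi}_{-1,[0,h)}g_h)(s_0,q_0)$, with $u(t)=\min\{1,\lambda t\}$ and the same kernel.

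Then solve the following linear program over probability vectors $x$:

$$\max\ \sum_\lambda x_\lambda\underline J_\lambda\qquad\text{subject to}\qquad\sum_\lambda x_\lambda\overline C_\lambda\le\ell'.\tag{5}$$

It is feasible because the largest $\lambda$ has $h=0$ and $\underline J_\lambda=\overline C_\lambda=0$. The returned policy $\hat\pi_{\varphi,\ell'}$ draws $\lambda\sim x$ once and follows $\pi_\lambda$.

**Theorem 5.5 (Main theorem).** *Let $\ell\ge1$ and $\varepsilon,p\in(0,1)$. The algorithm makes*

$$O\left(\frac{nm\ell}{\varepsilon^2}\,\kappa(\mathcal F)\,\log^7\frac{2nm\ell}{\varepsilon p}\right)$$

*calls, which depend on $\mathcal F$ only through the number $\kappa(\mathcal F)$. On every MDP, with probability at least $1-p$,*

$$\hat\pi_{\varphi,\ell'}\in\Pi^\varepsilon_{\mathsf{opt}}(\mathcal M,\varphi,\ell')\qquad\text{for all }\varphi\in\mathcal F\text{ and all }\ell'\in[0,\ell].$$

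*For a finite automaton, computing $\hat\pi_{\varphi,\ell'}$ takes a number of arithmetic operations polynomial in $n,m,|Q|,\ell,1/\varepsilon$, and $\log(1/p)$.*

*Proof.* We have $K=O(\Lambda)$. Since $\kappa(\mathcal F)\le n$, we also have $D=O(\Lambda+\log C_1)$. Lemma 5.1 now gives the number of calls. The operation count follows from the descriptions of the algorithms. For correctness, it suffices to show that the ideal process of Lemma 5.1 succeeds with probability at least $1-4p/5$.

*Accuracy.* Condition on $b$. We claim that, with probability at least $1-p/5$, every kernel is accurate for all its witnesses.

If $\kappa(\mathcal F)=n$, apply Lemma 2.1 with $N=1/b(z)\le2^D$ and $\mathcal G=\{0,1/N,\dots,1\}^S$. All kernels are then accurate for all functions, except with probability $4DM(2^D+1)^ne^{-\iota}$. This is at most $p/5$ for large $C_1$.

Otherwise $\mathcal F$ is finite. The argument $g$ of a call Plan$(i,\cdot,\cdot)$ depends only on the kernels $\hat P^{(i+1)},\dots,\hat P^{(L)}$. The policies evaluated with $\hat P^{(L+1)}$ depend only on the other kernels. So each kernel is independent of its own witnesses.

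For each $\varphi$ and $\lambda$, a kernel has at most $4H$ witnesses, because calls with the same $i$ have disjoint intervals. By Lemma 2.1, the failure probability is at most

$$16\,DM\,H(H+1)\,|\mathcal F|\cdot\max_{\varphi\in\mathcal F}\min\{|Q_\varphi|,M^H\}\cdot e^{-\iota}.$$

Since $H\le6\ell/\varepsilon$, this is at most $p/5$ for large $C_1$.

From now on, assume accuracy and that $b$ is a $B$-cover. Together these fail with probability at most $4p/5$.

*Feasibility.* Write $J_\lambda=J(\pi_\lambda)$ and $C_\lambda=\mathsf{ECD}(\pi_\lambda)$. Lemma 5.2 with $k=\pm1$ and Lemma 5.4 give

$$J_\lambda-3\xi-\frac{\xi C_\lambda}\ell\le\underline J_\lambda\le J_\lambda,\qquad\lambda C_\lambda\le\lambda\overline C_\lambda\le\lambda C_\lambda+6\xi+\frac{2\xi C_\lambda}\ell.\tag{6}$$

Both $J$ and $\mathsf{ECD}$ are linear under mixing. So the returned policy has ECD at most $\ell'$, and its value is at least the optimum of (5).

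*Optimality.* Let $\pi'$ be any policy with $\mathsf{ECD}(\pi')\le\ell'$. The policy planned in step 1 has expected payoff exactly $J_\lambda-\lambda C_\lambda$. Since $1-\lambda t<0$ for $t>H$, the expected payoff of $\pi'$ up to time $H$ is at least $J(\pi')-\lambda\ell'$. Lemmas 5.3 and 5.4 give

$$J_\lambda-\lambda C_\lambda\ge J(\pi')-\lambda\ell'-4\xi.\tag{7}$$

By linear programming duality, the optimum of (5) equals

$$\min_{y\ge0}\ \max_\lambda\ \big(\underline J_\lambda-y\overline C_\lambda+y\ell'\big).$$

If $y>1$, the largest $\lambda$ gives $y\ell'\ge\mathsf{ECD}(\pi')\ge J(\pi')$, because $\tau\ge1$.

If $y\le1$, choose $\lambda$ with $1/H\le\lambda-y\le2/H$. Using (6), (7), and $8\xi\le\ell/H<16\xi$, we get

$$\begin{aligned}\underline J_\lambda-y\overline C_\lambda+y\ell'&\ge J_\lambda-\lambda C_\lambda-9\xi+\Big(\frac1H-\frac{3\xi}\ell\Big)C_\lambda+y\ell'\\&\ge J(\pi')-13\xi-(\lambda-y)\ell'\\&\ge J(\pi')-45\xi.\end{aligned}$$

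Since $45\xi=\varepsilon$, the theorem follows. □

**Corollary 5.6.** *Let $n\ge16$, $m\ge4$, $\ell\ge1$, $\varepsilon\le1/16$, and $p\le1/4$. The optimal sample complexity of PAC-MDP with ECD, in the worst case over specifications with at most $|Q|$ states, is $\tilde\Theta(\kappa\,nm\ell/\varepsilon^2)$, where $\kappa=\min\{n,\log_2|Q|,\ell/\varepsilon\}$.*

*Proof.* The upper bound is Theorem 5.5. If $\kappa<80\log_2m$, Theorem 4.1(a) matches it up to logarithmic factors. Otherwise take $d=\lfloor\kappa/32\rfloor\ge\kappa/64$. Then $d+\log_2m+2\le\kappa/16$, so $d$ is admissible in Theorem 4.1(b) and $3m2^d\le|Q|$. □

*Remark 5.7 (Significance).* A single target set has $\kappa=1$. Theorem 5.5 therefore gives the conclusion of Theorem 5.4 of Svoboda et al. (2024) with a bound smaller by a factor $n^5\ell^2/\varepsilon^4$, up to logarithms. Corollary 5.6 also shows that knowing the specification during exploration, or dropping the constraint on the output's ECD, saves at most logarithmic factors in the worst case.

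## 6. Concluding remarks

Under an ECD budget, the cost of a specification is logarithmic in its automaton. It stops growing once that logarithm reaches the number of states or the effective horizon $\ell/\varepsilon$.

Three questions remain: (a) the exact logarithmic factors, which we did not optimize; (b) whether a model-free algorithm achieves the same bound; and (c) the analogous bound for stochastic games.

## Impact Statement

The results are mathematical bounds on simulator use, and we foresee no direct societal effects.

## A. Proof of Lemma 2.1

Fix $g\in\mathcal G$, and let $v=\mathrm{Var}_\mu g$ and $\alpha=\sqrt{2v\iota/N}+\iota/N$. Both $g$ and $(g-\mu g)^2$ take values in $[0,1]$ and have variance at most $v$. By Bernstein's inequality, with probability at least $1-4e^{-\iota}$ both empirical means are within $\alpha$ of their expectations.

Since $\mathrm{Var}_{\hat\mu}g=\hat\mu(g-\mu g)^2-(\hat\mu g-\mu g)^2$, this gives

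$$\mathrm{err}(\hat\mu,g)\le3\alpha\le\Delta v+\frac{9\iota}{2N\Delta}+\frac{3\iota}N.$$

On $[0,1]^S$, standard deviations are $1$-Lipschitz in the sup norm and at most $1/2$. So means and variances are both $1$-Lipschitz. Passing from $g$ to $f$ therefore changes the left side by at most $4/N$ and the right side by at most $1/N$. A union bound over $\mathcal G$ completes the proof. □

## B. Technical details of Explore

We prove Lemma 5.1. An *update* is a promotion or a demotion. There are at most $M$ demotions, hence at most $2MD$ promotions and at most $U=3MD$ updates. The function $V$ changes only at updates. The number of calls is at most $2(5B+1)R$, which is the claimed bound.

We choose $C_0$ so that

$$4U(U+1)e^{-\iota_0}\le\delta\qquad\text{and}\qquad(2M+1)^{3D}\beta\le\delta,\quad\text{where }\beta=4(\nu2^D+1)e^{-\iota_0}.\tag{8}$$

An absolute constant suffices, because $\nu$ is linear in $\iota_0$.

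**Step 1: the ideal process.** For each $z$, draw an infinite list of independent samples from $P_z$. Let the $i$-th shadow visit to $z$ return the $i$-th entry. Probe episodes use separate randomness.

The *ideal process* skips the shadow episodes and takes each batch from the next unused entries of the list. It has the same batches, probes, and updates as the real process unless a real queue is too short. We show that this has probability at most $\delta$.

Fix $z$ and $j<D$. If $z$ has level $j$ in round $k$ of the real process, let $Y_k$ and $Y'_k$ be the values of $\min\{1,2^{-j}\cdot\#\text{visits to }z\}$ in the probe and in the shadow. Otherwise let both be $0$. Given the past, they are independent, lie in $[0,1]$, and have a common mean $\mu$. By convexity,

$$\mathbb E\big[e^{Y_k/3-Y_k'}\mid\text{past}\big]\le\big(1+(e^{1/3}-1)\mu\big)\big(1-(1-e^{-1})\mu\big)\le1.$$

Apply the maximal inequality for nonnegative supermartingales. Except with probability $MDe^{-\iota_0}\le\delta$, we have $\sum_kY'_k\ge\frac13\sum_kY_k-\iota_0$ at all times, for all $z$ and $j$.

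On this event, consider the $i$-th promotion of $z$ from level $j$. By then $\sum_kY_k\ge21\nu i$. So the shadows have supplied at least $2^j(7\nu i-\iota_0)\ge6\nu2^ji$ samples while $z$ was at level $j$. These $i$ promotions consume exactly $3\nu2^{j+1}i$ samples. Summing over $j$ shows that no queue is ever too short.

From now on we study the ideal process. Its decisions depend only on the probes and on entries already consumed, so each new batch is fresh. Equivalently, we may draw in advance independent training, holdout, and reserve arrays for each update index and pair. A promotion then takes prefixes of the required length. The reserve arrays affect no decision, which proves property (i).

**Step 2: the tests are reliable.** Call a batch of $z$ with empirical distribution $\hat\mu$ *good for $f$* if

$$\mathrm{err}(\hat\mu,f)\le\tfrac1{20}\big(\mathrm{Var}_{P_z}f+b(z)\big).$$

This is the conclusion of Lemma 2.1 for $\Delta=1/20$, $\iota=\iota_0$, and $N=\nu/b(z)$.

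Fix an update index $i$. Modify the process by declaring every test of the holdout batch created at update $i$ to be passed. The modified process never reads that batch, and it produces at most $U+1$ functions $V$. The unmodified process agrees with it until the first failed test of the batch, at which point the batch is discarded. So the batch is tested only on those functions.

By Lemma 2.1, a union bound over $i$, and (8), the following event $\mathcal E$ has probability at least $1-\delta$: every holdout batch is good for every $V$ on which it is tested.

Write $x=\mathrm{Var}_{P_z}V+b(z)$. On $\mathcal E$, the threshold of each test lies between $\frac{19}{160}x$ and $\frac{21}{160}x$. If the training batch is also good for $V$, the tested difference is at most $x/10$, so the test passes. Conversely, a passed test implies

$$|P_z^{\rm tr}V-P_zV|\le\Big(\frac{21}{160}+\frac1{20}\Big)x\le\frac14\big(\mathrm{Var}_{P_z}V+b(z)\big).\tag{9}$$

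**Step 3: demotions are rare.** This step combines the leave-one-out device of Agarwal et al. (2020) with a union bound over update histories, as in Zhang et al. (2024). The role of discarding is inspired by the resampling analysis of Moser and Tardos (2010).

Fix a possible sequence of at most $U$ updates containing $M$ demotions. There are at most $(2M+1)^U$ such sequences. After each prefix, the levels are fixed and $V$ is a function of the training arrays alone. Let $X_k$ be the training batch discarded at the $k$-th demotion. Let $E_k$ be the event that $X_k$ is not good for the function $V$ just before that demotion.

Condition on all training arrays except that of $X_k$, and let $z$ be its pair. For $y\in[0,1]$, let $V^{[y]}$ solve (3) with the bracket of $z$ replaced by the constant $y$. These functions do not depend on $X_k$, and the actual $V$ is one of them. By contraction,

$$\|V^{[y]}-V^{[y']}\|_\infty\le|y-y'|.$$

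Apply Lemma 2.1 to the functions $V^{[y]}$ with $y\in\{0,1/N,\dots,1\}$, where $N\le\nu2^D$ is the batch size. It shows that $E_k$ has conditional probability at most $\beta$.

Since $X_k$ is discarded, the events $E_{k+1},\dots,E_M$ do not depend on it. Hence

$$\Pr[E_k\cap\dots\cap E_M]\le\beta\,\Pr[E_{k+1}\cap\dots\cap E_M],$$

and all $M$ events hold with probability at most $\beta^M$.

If $\mathcal E$ holds and there are $M$ demotions, then by Step 2 all $M$ events hold for the realized sequence. By (8), this has probability at most $\big((2M+1)^{3D}\beta\big)^M\le\delta$.

**Step 4: a small value certifies a cover.** Suppose (9) holds for all pairs of positive level. Treat a reset as a pair of weight $0$ whose true and training distributions are the point mass at $s_0$. For $z=(s,a)$, abbreviate $b=b(z)$ and $v=\mathrm{Var}_{P_z}V$, and put

$$y=b+(1-b)P_zV,\qquad\alpha=\tfrac14\big((1-b)v+b\big).$$

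The corresponding option inside the maximum in (3) lies in $[0,1]$ and is within $\alpha$ of $y$. So $V(s)\ge y-\alpha-1/B$.

The function $\psi(x)=x-x^2/4$ is increasing, concave, and $1$-Lipschitz on $[0,1]$. Also $\psi(P_zV)=P_z\psi(V)+v/4$. Therefore

$$\psi(V(s))\ge\tfrac34b+(1-b)\psi(P_zV)-\alpha-\tfrac1B=\tfrac12b+(1-b)P_z\psi(V)-\tfrac1B.$$

Let $\rho_t=\prod_{i<t}(1-b(z_i))$. Multiply the last inequality by $\rho_t$ and sum over $N$ calls of any policy with resets. This gives

$$V(s_0)\ge\tfrac12\,\mathbb E[1-\rho_N]-N/B.$$

If $V(s_0)\le1/8$ and $N\le B/8$, then $\mathbb E\rho_N\ge1/2$.

Now take any policy $\pi$ and $h\le B/16$. Run $k=\lfloor B/(16h)\rfloor\ge B/(32h)$ independent copies of its first $h$ steps, each followed by a reset. If a copy gives up, pad it with resets. This uses at most $B/8$ calls, so $(\mathbb E^\pi\rho_h)^k\ge1/2$ and

$$\mathbb E^\pi[1-\rho_h]\le\frac{\ln2}{k}\le\frac{32\ln2\cdot h}{B}.$$

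Since $1-\rho_h\ge(1-e^{-1})\min\{1,\sum_{t<h}b(z_t)\}$, inequality (2) follows. For $h>B/16$ it is trivial.

**Step 5: a large value yields progress.** Suppose again that (9) holds for all pairs of positive level, and now let $V(s_0)>1/8$. For the option chosen by $\pi_V$, convexity gives

$$V(s)^2\le\gamma(y^2+2\alpha)\le\gamma\Big(\tfrac32b+(1-b)P_z(V^2)\Big).$$

Iterating over $5B$ calls yields $\frac1{64}<\frac32\mathbb E[1-\rho_{5B}]+e^{-5}$. Hence $\mathbb E[1-\rho_{5B}]\ge1/192$.

Let $Z$ be the total credit gained in the round, truncated at $1$. Pairs of level $D$ contribute at most $5B2^{-D}<1/384$ to $\sum_tb(z_t)$. So $1-\rho_{5B}\le Z+1/384$. Given the past, we thus have $\mathbb EZ\ge1/384$ and $\mathbb Ee^{-Z}\le e^{-1/768}$.

A credit never exceeds $21\nu+1$, and each update clears one credit. The total credit ever gained is therefore at most $(U+M)\cdot22\nu\le88MD\nu$.

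Let $I_k$ indicate that round $k$ is played and that (9) holds at its start for all pairs of positive level. Let $Z_k$ be the value of $Z$ in round $k$, or $0$ if that round is not played. The process $\exp\sum_k(I_k/768-Z_k)$ is a supermartingale. By Markov's inequality,

$$\Pr[I_1=\dots=I_R=1]\le e^{88MD\nu-R/768}\le\delta.$$

**Conclusion.** The process plays a round or stops only after all tests pass, so on $\mathcal E$ inequality (9) holds at those times. By Steps 2, 3, and 5, with probability at least $1-3\delta$ the event $\mathcal E$ holds and the process does not abort. It then stops with $V(s_0)\le1/8$, and Step 4 gives property (ii). □

## C. Proof of Lemma 5.4

**The sampling penalty.** Let $d_t=Kc_t(z_t)=13\iota K^2b(z_t)/\eta_t$. Split $[0,H)$ into the block $\{0\}$, with index $i=0$, and the blocks $[2^{i-1},2^i)$ for $1\le i\le L$. On block $i$ we have $\eta_t\ge\xi2^i/(2\ell)$, so

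$$d_t\le\alpha_i\,b(z_t),\qquad\text{where }\alpha_i=\frac{26\,\iota K^2\ell}{\xi2^i}\ge1.$$

By subadditivity of $\min\{1,\cdot\}$ and (2), every policy satisfies

$$\mathbb E^\pi\min\Big\{1,\sum_{t<H}d_t\Big\}\le\sum_{i=0}^L\alpha_i\frac{36\cdot2^i}B=\frac{468\,\iota K^3\ell}{\xi B}\le\xi.\tag{10}$$

Let $\sigma$ be the first time $t$ at which $q_t\in F$, or $t=h$, or the policy gives up, or the chosen action makes $d_0+\dots+d_t>1$. This is a stopping time for the filtration $(\mathcal H_t)$, where $\mathcal H_t$ contains the history and the choice made at time $t$.

Let $O$ be the event $\sum_{t<h}d_t>1$. From (10) and the definition of $\eta_t$,

$$\Pr[O]\le\xi,\qquad\mathbb E\sum_{t<\sigma}d_t\le\xi,\qquad\mathbb E[\eta_\tau;\tau\le h]\le\xi+\frac{\xi C}\ell.\tag{11}$$

**The lower bound.** Let $G_t=(\mathcal T_{K,[t,h)}g_h)(s_t,q_t)$, or the same with $\mathcal T^\pi$ if $\pi$ is Markov. On $\{t<\sigma\}$, let $\mu_t$ and $v_t$ be the mean and variance of $G_{t+1}$ given $\mathcal H_t$. Then $G_t\ge\mu_t-\eta_tv_t-d_t$.

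The function $\psi_t(x)=x-\eta_tx^2$ is nonnegative, increasing, and $1$-Lipschitz on $[0,1]$. Also $\psi_t\ge\psi_{t+1}$. So on $\{t<\sigma\}$,

$$\psi_t(G_t)\ge\psi_t(\mu_t)-\eta_tv_t-d_t=\mathbb E[\psi_t(G_{t+1})\mid\mathcal H_t]-d_t\ge\mathbb E[\psi_{t+1}(G_{t+1})\mid\mathcal H_t]-d_t.$$

If $\tau\le h$ and $O$ fails, then $\sigma=\tau$ and $G_\sigma=u(\tau)$. Hence in all cases

$$\psi_\sigma(G_\sigma)\ge(u(\tau)-\eta_\tau)\mathbf 1[\tau\le h]-\mathbf 1_O.$$

Optional stopping and (11) give $G_0\ge\psi_0(G_0)\ge W-3\xi-\xi C/\ell$.

**The upper bound.** Let $\pi$ be Markov and $G_t=(\mathcal T^\pi_{-K,[t,h)}g_h)(s_t,q_t)$. With $\mu_t$ and $v_t$ defined as before, $G_t\le\mu_t+\eta_tv_t+d_t$ on $\{t<\sigma\}$.

The function $\chi_t(x)=x+2\eta_tx^2$ is increasing, $2$-Lipschitz, and at most $3/2$ on $[0,1]$. Also $\chi_t\le\chi_{t+1}$. So on $\{t<\sigma\}$,

$$\chi_t(G_t)\le\chi_t(\mu_t)+2\eta_tv_t+2d_t\le\mathbb E[\chi_{t+1}(G_{t+1})\mid\mathcal H_t]+2d_t.$$

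Outside $O$, either $\sigma=\tau\le h$ and $G_\sigma=u(\tau)$, or $\sigma=h<\tau$ and $G_\sigma=0$. Hence

$$\chi_\sigma(G_\sigma)\le(u(\tau)+2\eta_\tau)\mathbf 1[\tau\le h]+\tfrac32\mathbf 1_O.$$

Optional stopping and (11) give $G_0\le\chi_0(G_0)\le W+6\xi+2\xi C/\ell$. □
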